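\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\def\bA{\boldsymbol{A}}\def\bB{\boldsymbol{B}}\def\bC{\boldsymbol{C}}
\def\bD{\boldsymbol{D}}\def\bE{\boldsymbol{E}}\def\bI{\boldsymbol{I}}
\def\bK{\boldsymbol{K}}\def\bM{\boldsymbol{M}}\def\bP{\boldsymbol{P}}
\def\bQ{\boldsymbol{Q}}\def\bW{\boldsymbol{W}}\def\bX{\boldsymbol{X}}
\def\bY{\boldsymbol{Y}}\def\bZ{\boldsymbol{Z}}
\def\ba{\boldsymbol{a}}\def\bb{\boldsymbol{b}}\def\bc{\boldsymbol{c}}
\def\bd{\boldsymbol{d}}\def\be{\boldsymbol{e}}\def\bq{\boldsymbol{q}}
\def\bu{\boldsymbol{u}}\def\bv{\boldsymbol{v}}
\def\bx{\boldsymbol{x}}\def\by{\boldsymbol{y}}
\def\bone{\boldsymbol{1}}\def\bSigma{\boldsymbol{\Sigma}}
\def\bPi{\boldsymbol{\Pi}}\def\bomega{\boldsymbol{\omega}}
\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}\def\cN{\mathcal{N}}\def\cU{\mathcal{U}}
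\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\wn}[1]{\|#1\|_{\ba,\bb}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp Recovery of Low-Rank Couplings\\ through Schatten-$p$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when Schatten-$p$ regularized optimal transport returns the rank-$R$ block coupling between $R$ source clusters and $R$ target clusters. The existing guarantee, due to Maunu, requires each source point to be exactly equidistant from all points of its target cluster. We remove this hypothesis and obtain sharp conditions. For any cost and sufficiently concentrated clusters of matching masses, we find the exact interval of regularization strengths on which the block coupling solves the nuclear norm program. For equal-mass clusters of radius $\rho$ about their centroids, a separation margin above $4\rho$ suffices for every $R$ and every dimension, and the constant $4$ is optimal. For Gaussian mixtures, we find the sharp recovery threshold, which is a minimum over cycles of clusters. The recovery guarantees hold for all $0\le p\le1$.
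\end{abstract}

\section{Introduction}

When two datasets consist of clusters, a useful transport plan says which cluster goes where. Unregularized optimal transport (OT) instead matches individual points, and its plan typically has full rank. Low-rank OT constrains the nonnegative rank of the plan \citep{forrow,scetbon}, at the price of a nonconvex problem.

\citet{maunu} proposed a convex alternative, \emph{Schatten OT}, and proved the following recovery theorem for it.\footnote{Theorem 4 of the October 2025 arXiv version, to which all our comparisons refer.} Take $R$ source and $R$ target clusters of $g$ points each, lying in balls of radius $\rho$. Suppose that matched centers are at most $\gamma$ apart, that unmatched centers are at least $\Gamma>\gamma+4\rho$ apart, and that each source point is equidistant from all points of its target cluster. Then the uniform block coupling uniquely minimizes $\langle\bC,\bP\rangle+\lambda\|\bP\|_{S_1}$ for $0<\lambda<g\Delta_{\min}$. Here $\bC$ is the quadratic cost, and $\Delta_{\min}$ is the least extra cost of sending a point to a wrong cluster.

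Equidistance forces matched clusters to span orthogonal directions. It fails for generic data, and it makes the block coupling optimal before any regularization is added. \citet{maunu} asks for more general recovery conditions and for recovery when $p<1$. We address both questions, with matching converses.

\subsection{Contributions}

\begin{itemize}
\item For arbitrary costs and weights, we give explicit numbers $\tau_-,\tau_+$ such that nuclear norm recovery is impossible outside $[\tau_-,\tau_+]$. Under a checkable condition, satisfied by concentrated clusters, this is exactly the set of strengths at which the block coupling is optimal (Theorem \ref{thm:window}). Theorem \ref{thm:window} contains Maunu's theorem.
\item For balls centered at the centroids, $\Gamma>\gamma+4\rho$ gives recovery without equidistance. No Schatten penalty achieves a constant smaller than $4$ (Theorem \ref{thm:balls}).
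\item For Gaussian mixtures in any dimension, we find the recovery threshold with its sharp constant (Theorem \ref{thm:gauss}). Below it, every Schatten-$p$ penalty fails, and so does rank-constrained OT solved to global optimality.
\item Recovery extends to all $p\in[0,1]$ and is stable under mismatched cluster masses. For $p>1$, it fails on generic data (Proposition \ref{prop:cert} and Theorem \ref{thm:p}).
\end{itemize}

\subsection{Related Work}

Besides \citet{maunu}, the closest work is that of \citet{rahbar}, who recover the same block coupling with a sum-of-norms penalty. They use a strong form of cyclical monotonicity between clusters, which our cycle ratio refines. Their sufficient conditions are $\Gamma-\gamma\gtrsim R^{3/2}\rho$ for balls under the unsquared cost, and a separation of order at least $R^{3/2}\sigma\log n$ for Gaussians of variance $\sigma^2$. \citet{samberg} bound the distance of Laplacian-regularized plans from block-constant ones, given graphs whose components are the clusters. \citet{schmidt} obtain approximation guarantees for low-rank OT by a reduction to clustering.

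Our proofs use dual certificates, as in the analysis of semidefinite relaxations for clustering and biclustering \citep{ames,awasthi}. One of our certificates adapts the blockwise rank-one multiplier of \citet{iguchi}. For $k$-means, \citet{li} use that multiplier to prove a proximity condition. They also give a necessary condition, which is a one-sample counterpart of Theorem \ref{thm:window}(a). \citet{chenyang} find the sharp Gaussian threshold for the $k$-means relaxation. In transport, the two samples may have unrelated geometries, and the plan is neither symmetric nor positive semidefinite. The obstructions to recovery are then directed cycles of clusters, and conditions on pairs no longer describe them.

\subsection{Notation}

Vectors and matrices are bold, and $[n]=\{1,\dots,n\}$. We write $\|\bM\|_{S_p}^p$ for the sum of the $p$th powers of the nonzero singular values, so that $p=0$ gives the rank. The operator, Frobenius and entrywise $\ell_1$ norms are $\|\cdot\|_{S_\infty}$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Subscripts $\min$ and $\max$ denote the extreme entries of an array.

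\subsection{Organization}

Section \ref{sec:background} sets up the program and decomposes the cost along the clusters. Section \ref{sec:theory} states the structural results and then the recovery theorems. All proofs are in Appendix \ref{app:proofs}.

\section{Background and Method}\label{sec:background}

We define the program in Section \ref{subsec:program}, and the quantities that govern recovery in Section \ref{subsec:decomp}.

\subsection{Schatten OT and the Block Coupling}\label{subsec:program}

Let $\mu=\sum_{i=1}^m a_i\delta_{\bx_i}$ and $\nu=\sum_{j=1}^n b_j\delta_{\by_j}$ be probability measures on $\R^d$ with positive weights. Let $\cU(\ba,\bb)$ be their set of couplings, and let $\bC\in\R^{m\times n}$ be any cost matrix. With $\bA=\diag(\ba)$ and $\bB=\diag(\bb)$, we minimize
\begin{equation}\label{eq:F}
F_{p,\tau}(\bP)=\langle\bC,\bP\rangle+\tau\|\cA(\bP)\|_{S_p}^p,\qquad \cA(\bP)=\bA^{-1/2}\bP\bB^{-1/2},
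\end{equation}
over $\cU(\ba,\bb)$, where $p,\tau\ge0$. For uniform weights, the penalty is $\lambda\|\bP\|_{S_p}^p$ with $\lambda=\tau(mn)^{p/2}$. Maunu's theorem thus concerns $p=1$ and $\lambda=Rg\tau$.

By Cauchy--Schwarz, $(\sum_{ij}\bP_{ij}f_if'_j)^2\le\sum_i a_if_i^2\sum_j b_jf_j'^2$ for every coupling. The singular values of $\cA(\bP)$ therefore lie in $[0,1]$, and
\begin{equation}\label{eq:sandwich}
\|\cA(\bP)\|_{S_p}^p\le\rank\bP\quad(p\ge0),\qquad
\|\cA(\bP)\|_{S_p}^p\ge\|\cA(\bP)\|_{S_1}\quad(0\le p\le1).
\end{equation}

Fix partitions $S_1,\dots,S_R$ of $[m]$ and $T_1,\dots,T_R$ of $[n]$ into $R\ge2$ nonempty clusters, with masses $a(S_t)$ and $b(T_t)$. The program is given neither the partitions nor $R$. Put
\[
w_t=\sqrt{a(S_t)b(T_t)},\qquad \delta=\tfrac12\sum_t|a(S_t)-b(T_t)|.
\]
Let $\bP^\star_{ij}=a_ib_j/w_t$ on each \emph{diagonal block} $S_t\times T_t$, and let $\bP^\star_{ij}=0$ elsewhere. This matrix has rank $R$. It is a coupling under the following assumption, which is necessary for any block-diagonal coupling to exist.

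\begin{assumption}[Matching masses]\label{ass:mass}
$a(S_t)=b(T_t)$ for all $t$, that is, $\delta=0$.
\end{assumption}

We say that $\bP^\star$ is \emph{recovered at $(p,\tau)$} if it is the unique minimizer of $F_{p,\tau}$ over $\cU(\ba,\bb)$.

\subsection{Decomposing the Cost along Clusters}\label{subsec:decomp}

For $\bM\in\R^{m\times n}$, let $\bM(i,T_t)$, $\bM(S_s,j)$ and $\bM(S_s,T_t)$ denote averages over the indicated clusters, with weights proportional to $\ba$ and $\bb$. For $(i,j)\in S_s\times T_t$, define the block centering
\[
\widetilde\bM_{ij}=\bM_{ij}-\bM(i,T_t)-\bM(S_s,j)+\bM(S_s,T_t).
\]
Let $\wn{\bM}=\|\bA^{1/2}\bM\bB^{1/2}\|_{S_\infty}$. Centering multiplies $\bA^{1/2}\bM\bB^{1/2}$ on each side by an orthogonal projection, so
\begin{equation}\label{eq:norms}
\wn{\widetilde\bM}^2\le\wn{\bM}^2\le\sum_{ij}a_ib_j\bM_{ij}^2 .
\end{equation}

\paragraph{The reduced cost:} For $i\in S_s$ and $j\in T_t$, set
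\[
\varphi_i=\bC(i,T_s)-\tfrac12\bC(S_s,T_s),\quad
\psi_j=\bC(S_t,j)-\tfrac12\bC(S_t,T_t),\quad
\bD_{ij}=\bC_{ij}-\varphi_i-\psi_j.
\]
Replacing $\bC$ by $\bD$ changes \eqref{eq:F} by a constant on $\cU(\ba,\bb)$. Define $h_{st}=\bD(S_s,T_t)$, $\alpha^{st}_i=h_{st}-\bD(i,T_t)$ and $\beta^{st}_j=h_{st}-\bD(S_s,j)$. Since $\widetilde\bD=\widetilde\bC$,
\begin{equation}\label{eq:D}
\bD_{ij}=h_{st}-\alpha_i^{st}-\beta_j^{st}+\widetilde\bC_{ij}.
\end{equation}
Both $\alpha^{st}$ and $\beta^{st}$ have weighted mean zero, and $\bD=\widetilde\bC$ on the diagonal blocks. For $s\neq t$, the number $h_{st}$ is the average price of sending mass from $S_s$ to $T_t$. The largest discount available to a single point is
\[
r_{st}=\max\Big\{\max_{i\in S_s}\alpha_i^{st},\ \max_{j\in T_t}\beta_j^{st}\Big\}\ge0.
\]

\paragraph{Cycle ratios:} For an array $e=(e_{st})_{s\ne t}$, let
\[
\cyc(e)=\min_{\cC}\ \frac{\sum_{(s,t)\in\cC}e_{st}}{\sum_{(s,t)\in\cC}1/w_s},
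\]
where $\cC$ ranges over simple directed cycles in $[R]$ of length at least two. We write $e\simeq e'$ if $e_{st}-e'_{st}$ has the form $z_s-z_t$. In that case, $e$ and $e'$ have the same sum on every cycle.

\paragraph{The quadratic cost:} Let $\bar\bx_t,\bar\by_t$ be the weighted centroids of the clusters. For $\bC_{ij}=\|\bx_i-\by_j\|^2$, expanding the square gives
\begin{equation}\label{eq:quad}
\begin{aligned}
h_{st}&\simeq2\langle\bar\bx_s,\bar\by_s-\bar\by_t\rangle,&
\widetilde\bC_{ij}&=-2\langle\bx_i-\bar\bx_s,\by_j-\bar\by_t\rangle,\\
\alpha_i^{st}&=2\langle\bx_i-\bar\bx_s,\bar\by_t-\bar\by_s\rangle,\qquad&
\beta_j^{st}&=2\langle\by_j-\bar\by_t,\bar\bx_s-\bar\bx_t\rangle.
\end{aligned}
\end{equation}

\section{Theory}\label{sec:theory}

Section \ref{subsec:struct} treats arbitrary costs. Section \ref{subsec:recovery} applies the results to the quadratic cost, first for balls and then for Gaussian mixtures. Section \ref{subsec:discussion} discusses their scope.

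\subsection{General Structural Theorems}\label{subsec:struct}

Maunu's proof tilts the cost by the canonical subgradient of the nuclear norm. We also use the free part of the subdifferential, which can cancel the variation of the cost inside the diagonal blocks. Call $\bW\in\R^{m\times n}$ a \emph{certificate} if $\widetilde\bW=\bW$ and $\bW=-\widetilde\bC$ on the diagonal blocks. Its gap is
\[
\gap(\bW)=\cyc(e^{\bW}),\qquad e^{\bW}_{st}=\min_{i\in S_s,\,j\in T_t}(\bD+\bW)_{ij}.
\]

\begin{proposition}\label{prop:cert}
Let $\bW$ be a certificate, let $\wn{\bW}<\tau<\gap(\bW)$, and put $\theta=\min\{\tau-\wn{\bW},\,(\gap(\bW)-\tau)/6\}$. For all $p\in[0,1]$ and $\bP\in\cU(\ba,\bb)$,
\begin{equation}\label{eq:stable}
\theta\,\|\bP-\bP^\star\|_1\le F_{p,\tau}(\bP)-\min_{\cU(\ba,\bb)}F_{p,\tau}+2\delta h_{\max}.
\end{equation}
In particular, under Assumption \ref{ass:mass}, $\bP^\star$ is recovered at $(p,\tau)$. Conversely, if Assumption \ref{ass:mass} holds and $\bP^\star$ minimizes $F_{1,\tau}$, then some certificate satisfies $\wn{\bW}\le\tau\le\gap(\bW)$.
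\end{proposition}

Two certificates are extremal. Let $\bW^0$ equal $-\widetilde\bC$ on the diagonal blocks and zero elsewhere. Let $\bW^1=\bZ-\widetilde\bC$, where $\bZ_{ij}=\alpha_i^{st}\beta_j^{st}/r_{st}$ on the blocks with $s\ne t$ and $r_{st}>0$, and $\bZ$ vanishes elsewhere. Define
\[
\tau_-=\wn{\bW^0},\qquad \tau_+=\cyc(h-r),
\]
together with the open, possibly empty, intervals
\[
I_0=\big(\tau_-,\ \gap(\bW^0)\big),\qquad I_1=\big(\wn{\bW^1},\ \tau_+\big).
\]
For the quadratic cost, \eqref{eq:quad} gives
\begin{equation}\label{eq:tauminus}
\tau_-=2\max_t w_t\big\|\widehat\bSigma_t^{1/2}(\widehat\bSigma'_t)^{1/2}\big\|_{S_\infty},
\end{equation}
where $\widehat\bSigma_t$ and $\widehat\bSigma'_t$ are the covariances of the $t$th source and target clusters.

\begin{theorem}[Exact recovery interval]\label{thm:window}
Under Assumption \ref{ass:mass}, the following hold for every cost matrix.
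\begin{enumerate}[(a)]
\item If $\bP^\star$ minimizes $F_{1,\tau}$, then $\tau_-\le\tau\le\tau_+$.
\item $\bP^\star$ is recovered at $(p,\tau)$ for all $p\in[0,1]$ and all $\tau$ in the convex hull of $I_0\cup I_1$.
\item If $I_0$ and $I_1$ are nonempty, then
\[
\bP^\star\text{ minimizes }F_{1,\tau}\quad\Longleftrightarrow\quad\tau_-\le\tau\le\tau_+,
\]
and it is the only minimizer when both inequalities are strict.
\end{enumerate}
\end{theorem}

Below $\tau_-$, it pays to raise the rank inside one block. Above $\tau_+$, it pays to move mass around a cycle of clusters. Theorem \ref{thm:balls}(c) gives a geometric condition under which part (c) applies.

To obtain Maunu's theorem, suppose that each row of $\bC$ is constant on its diagonal block and that $w_t=1/R$. Then $\bW^0=0$, and on $S_s\times T_t$ with $s\ne t$,
\[
\bD_{ij}\ge\Delta_{\min}+\tfrac12\bC(S_s,T_s)-\tfrac12\bC(S_t,T_t).
\]
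The last two terms cancel around cycles. Hence $I_0\supseteq(0,\Delta_{\min}/R)$, which is the range $0<\lambda<g\Delta_{\min}$.

The same two numbers govern the other exponents.

\begin{theorem}\label{thm:p}
Let Assumption \ref{ass:mass} hold.
\begin{enumerate}[(a)]
\item If $p>1$ and $\tau_->0$, then $\bP^\star$ does not minimize $F_{p,\tau}$ for any $\tau\ge0$.
\item If $0<p<1$, then $\bP^\star$ is a strict local minimizer of $F_{p,\tau}$ when $0<p\tau<\tau_+$, and is not a local minimizer when $p\tau>\tau_+$.
\item If $\tau_+<0$, then every neighborhood of $\bP^\star$ contains a coupling of nonnegative rank at most $R$ with smaller transport cost. In particular, $\bP^\star$ is not a local minimizer of $F_{p,\tau}$ for any $p,\tau\ge0$.
\end{enumerate}
\end{theorem}

\subsection{Discrete Recovery Theorems}\label{subsec:recovery}

From here on, $\bC_{ij}=\|\bx_i-\by_j\|^2$.

\subsubsection{Low-Rank Coupling Recovery for Balls}

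\begin{assumption}\label{ass:balls}
For every $t$, the points of $S_t$ lie within distance $\rho$ of $\bc_t=\bar\bx_t$, and the points of $T_t$ lie within distance $\rho$ of $\bd_t=\bar\by_t$.
\end{assumption}

Let $\Gamma=\min_{s\ne t}\|\bc_s-\bd_t\|$ and $\gamma=\max_t\|\bc_t-\bd_t\|$, and put
\[
\Delta=(\Gamma-2\rho)^2-(\gamma+2\rho)^2,\qquad
\ell=\max_{s,t}\max\{\|\bc_s-\bc_t\|,\|\bd_s-\bd_t\|\}.
\]
The number $\Delta$ is the lower bound on $\Delta_{\min}$ in Maunu's proof.

\begin{theorem}\label{thm:balls}
Let Assumptions \ref{ass:mass} and \ref{ass:balls} hold.
\begin{enumerate}[(a)]
\item If $\Gamma>\gamma+4\rho$, then $\bP^\star$ is recovered for all $p\in[0,1]$ whenever
\[
2\rho^2w_{\max}<\tau<(\Delta+2\rho^2)\,w_{\min}.
\]
For equal masses, this range is nonempty. For $p=1$, uniform weights and clusters of size $g$, it reads $2g\rho^2<\lambda<2g\rho^2+g\Delta$.
\item For every $k<4$, there is a planar instance with uniform weights, equal cluster sizes and $\Gamma>\gamma+k\rho$ in which $\bP^\star$ is not recovered at any $(p,\tau)$.
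\item If $\cyc(h)>6\rho\ell+4\rho^2$, then $I_0$ and $I_1$ are nonempty. Hence $\bP^\star$ minimizes $F_{1,\tau}$ exactly for $\tau\in[\tau_-,\tau_+]$.
\end{enumerate}
\end{theorem}

By \eqref{eq:quad}, $\cyc(h)$ depends only on the centroids and masses. It is positive precisely when $\bc_t\mapsto\bd_t$ is the unique optimal assignment between the centroids. Part (c) thus applies to every such configuration once $\rho$ is small enough. For any other configuration, $\tau_+\le0$, and the nuclear norm fails at every $\tau>0$.

\subsubsection{Low-Rank Coupling Recovery for Gaussian Mixtures}

The radius of a Gaussian cluster grows like $\sqrt d$, so a worst-case bound is far from sharp for random data. In the next model, $g\to\infty$, the constant $\kappa\ge1$ is fixed, and all other parameters, including $d$, may depend on $g$.

\begin{assumption}\label{ass:gauss}
The weights are uniform, $g\le|S_t|=|T_t|\le\kappa g$, and $R=o(\log g)$. The points are independent, with $\bx_i\sim\cN(\bc_t,\bSigma_t)$ for $i\in S_t$ and $\by_j\sim\cN(\bd_t,\bSigma'_t)$ for $j\in T_t$. All covariances have eigenvalues in $[\sigma^2/\kappa,\sigma^2]$, where $\sigma>0$.
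\end{assumption}

For $s\ne t$, define the signal $H_{st}=2\langle\bc_s,\bd_s-\bd_t\rangle$ and the noise level $v_{st}>0$ by
\[
v_{st}^2=4\max\Big\{\E\|\bSigma_s^{1/2}(\bar\by_s-\bar\by_t)\|^2,\ \E\|(\bSigma'_t)^{1/2}(\bar\bx_s-\bar\bx_t)\|^2\Big\}.
\]
For covariances $\sigma^2\bI$ and clusters of size $g$, this is
\[
v_{st}^2=4\sigma^2\big(\max\{\|\bc_s-\bc_t\|^2,\|\bd_s-\bd_t\|^2\}+2\sigma^2d/g\big).
\]
Finally, set
\[
\SNR=\min_{\cC}\frac{\sum_{(s,t)\in\cC}H_{st}}{\sum_{(s,t)\in\cC}v_{st}},\qquad
\Lambda(x)=\cyc\big(H-x\sqrt{2\log g}\;v\big),
\]
and $\tau_0=49\sigma^2\max\{1,\sqrt{d/n}\}+g^{-2/9}v_{\max}$.

\begin{theorem}[Sharp Gaussian threshold]\label{thm:gauss}
Let Assumption \ref{ass:gauss} hold, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}[(a)]
\item Suppose that $\SNR\ge(1+2\varepsilon)\sqrt{2\log g}$ and $v_{\max}\le g^{1/5}v_{\min}$. Then $\Lambda(1+\varepsilon)/\tau_0\to\infty$. With probability tending to one, $\bP^\star$ is recovered for all $p\in[0,1]$ and all $\tau\in[\tau_0,\Lambda(1+\varepsilon)]$.
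\item With probability tending to one, $\tau_+<\max\{0,\Lambda(1-\varepsilon)\}$. On this event, $\bP^\star$ does not minimize $F_{1,\tau}$ for any nonnegative $\tau\ge\Lambda(1-\varepsilon)$. If also $\SNR\le(1-\varepsilon)\sqrt{2\log g}$, then $\bP^\star$ minimizes no $F_{p,\tau}$ with $p,\tau\ge0$, and it does not minimize the transport cost among couplings of nonnegative rank at most $R$.
\end{enumerate}
\end{theorem}

As an example, take covariances $\sigma^2\bI$, clusters of size $g$, and target means that are a common translate of the source means. Then $H_{st}\simeq\|\bc_s-\bc_t\|^2$. Since $x\mapsto x/\sqrt{x+2\sigma^2d/g}$ is increasing, the closest pair attains $\SNR$. The threshold $\SNR=\sqrt{2\log g}$ becomes
\[
\min_{s\ne t}\|\bc_s-\bc_t\|^2=4\sigma^2\Big(1+\sqrt{1+\frac{d}{g\log g}}\,\Big)\log g .
\]
As $\log g\sim\log n$, this agrees with the information-theoretic cutoff for clustering one such sample \citep{chenyang}.

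\subsection{Discussion}\label{subsec:discussion}

Assumption \ref{ass:balls} measures radii from the centroids, whereas \citet{maunu} allows arbitrary centers. For arbitrary centers, Theorem \ref{thm:balls}(a) holds with $\Delta-4\rho^2$ in place of $\Delta+2\rho^2$. For equal masses, this range is nonempty once $\Gamma>\gamma+(2+\sqrt{10})\rho$. Some loss is unavoidable without equidistance: for $p=1$, the constant must then be at least $2+\sqrt6$. Both claims are proved in Appendix \ref{app:balls}. We do not determine the best constant for arbitrary centers.

When the masses do not match, $\bP^\star$ is infeasible. The estimates behind Theorem \ref{thm:balls}(a) do not use Assumption \ref{ass:mass}, however. On the same range of $\tau$, \eqref{eq:stable} therefore places every minimizer within $2\delta h_{\max}/\theta$ of $\bP^\star$ in $\ell_1$.

For $p<1$, our results describe minimizers of a nonconvex objective and do not analyze an algorithm. Theorem \ref{thm:p}(b) shows that these penalties remove the lower threshold $\tau_-$ locally. Theorem \ref{thm:gauss} shows that, under its hypotheses, they do not improve the Gaussian threshold.

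\section{Conclusion}

Exact recovery by Schatten OT does not need a degenerate cost. For concentrated clusters, nuclear norm recovery is governed by one spectral norm and one cycle ratio. The convex program attains the best worst-case separation constant of any Schatten penalty, and it succeeds on Gaussian mixtures down to the point where rank-constrained OT fails. The Gaussian threshold for $R\gtrsim\log g$, and a comparable theory for low-rank displacements, are not treated here.

\begin{thebibliography}{99}

\bibitem[Ames(2014)]{ames}
B.~P.~W. Ames. Guaranteed clustering and biclustering via semidefinite programming. \emph{Mathematical Programming}, 147, 2014. arXiv:1202.3663.

\bibitem[Awasthi et~al.(2015)]{awasthi}
P.~Awasthi, A.~S. Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar, and R.~Ward. Relax, no need to round: integrality of clustering formulations. In \emph{ITCS}, 2015. arXiv:1408.4045.

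\bibitem[Chen and Yang(2021)]{chenyang}
X.~Chen and Y.~Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Transactions on Information Theory}, 67, 2021. arXiv:2001.01194.

\bibitem[Forrow et~al.(2019)]{forrow}
A.~Forrow, J.-C. H\"utter, M.~Nitzan, P.~Rigollet, G.~Schiebinger, and J.~Weed. Statistical optimal transport via factored couplings. In \emph{AISTATS}, 2019.

\bibitem[Iguchi et~al.(2017)]{iguchi}
T.~Iguchi, D.~G. Mixon, J.~Peterson, and S.~Villar. Probably certifiably correct $k$-means clustering. \emph{Mathematical Programming}, 165, 2017. arXiv:1509.07983.

\bibitem[Li et~al.(2020)]{li}
X.~Li, Y.~Li, S.~Ling, T.~Strohmer, and K.~Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. \emph{Mathematical Programming}, 179, 2020. arXiv:1710.06008.

\bibitem[Maunu(2025)]{maunu}
T.~Maunu. Simplifying optimal transport through Schatten-$p$ regularization. arXiv:2510.11910, 2025. Journal version in \emph{Transactions on Machine Learning Research}, 2026.

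\bibitem[Rahbar et~al.(2023)]{rahbar}
A.~Rahbar, A.~Panahi, M.~Haghir Chehreghani, D.~Dubhashi, and H.~Krim. Recovery bounds on class-based optimal transport: a sum-of-norms regularization framework. In \emph{ICML}, 2023. arXiv:1903.03850.

\bibitem[Samberg et~al.(2026)]{samberg}
G.~Samberg, Y.~Hur, Y.~Khoo, and N.~Sharon. Cluster-aware matching via Laplacian optimal transport. arXiv:2607.16178, 2026.

\bibitem[Scetbon et~al.(2021)]{scetbon}
M.~Scetbon, M.~Cuturi, and G.~Peyr\'e. Low-rank Sinkhorn factorization. In \emph{ICML}, 2021.

\bibitem[Schmidt et~al.(2026)]{schmidt}
H.~Schmidt, P.~Halmos, and B.~Raphael. Transport clustering: solving low-rank optimal transport via clustering. arXiv:2603.03578, 2026.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Watson(1992)]{watson}
G.~A. Watson. Characterization of the subdifferential of some matrix norms. \emph{Linear Algebra and its Applications}, 170:33--45, 1992.

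\end{thebibliography}

\appendix

\section{Supplementary Proofs}\label{app:proofs}

We replace $\bC$ by $\bD$ in $F_{p,\tau}$ throughout. Define the orthonormal families
\[
\bu_t=\bA^{1/2}\bone_{S_t}/\sqrt{a(S_t)},\qquad \bv_t=\bB^{1/2}\bone_{T_t}/\sqrt{b(T_t)},
\]
and the projections $\bPi=\bI-\sum_t\bu_t\bu_t^\top$ and $\bPi'=\bI-\sum_t\bv_t\bv_t^\top$. Then
\[
\bK^\star:=\cA(\bP^\star)=\sum_t\bu_t\bv_t^\top,\qquad
\bA^{1/2}\widetilde\bM\bB^{1/2}=\bPi\bA^{1/2}\bM\bB^{1/2}\bPi' ,
\]
and $F_{p,\tau}(\bP^\star)=\tau R$. For a coupling $\bP$, write $\bK=\cA(\bP)$ and $\bK^\perp=\bPi\bK\bPi'$. Let $\Theta_{st}$ be the mass of $\bP$ on $S_s\times T_t$, and measure the mass outside the diagonal blocks by
\[
f_t=\sum_{s\ne t}(\Theta_{st}+\Theta_{ts}),\qquad
L(\bP)=\sum_t\frac{f_t}{2w_t}=\sum_{s\ne t}\frac{\Theta_{st}}2\Big(\frac1{w_s}+\frac1{w_t}\Big).
\]
We have $\Theta_{tt}=\frac12(a(S_t)+b(T_t)-f_t)$ and $\Theta_{tt}\le\min\{a(S_t),b(T_t)\}$. Therefore
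\begin{equation}\label{eq:trace}
w_t-\frac{f_t}2\le\Theta_{tt}\le w_t,\qquad
\langle\bK^\star,\bK\rangle=\sum_t\frac{\Theta_{tt}}{w_t}\ge R-L(\bP),
\end{equation}
and the last inequality is an equality when $\delta=0$.

\subsection{Proof of Proposition \ref{prop:cert}}

\begin{proof}
\textbf{Step 1: The transport cost.} Let $\bW$ be any certificate with $G=\gap(\bW)>0$. The edge lengths $e^{\bW}_{st}-\frac G2(1/w_s+1/w_t)$ have no negative cycle. The shortest-path distances $z_s$ to a fixed vertex thus satisfy
\[
e^{\bW}_{st}-\frac G2\Big(\frac1{w_s}+\frac1{w_t}\Big)\ge z_s-z_t .
\]
The average of $\bD+\bW$ on $S_s\times T_t$ is $h_{st}$, so $z_s-z_t\le e^{\bW}_{st}\le h_{\max}$. Since $\bD+\bW$ vanishes on the diagonal blocks,
\[
\langle\bD+\bW,\bP\rangle\ge GL(\bP)+\sum_tz_t\big(a(S_t)-b(T_t)\big)\ge GL(\bP)-\delta h_{\max}.
\]
Because $\widetilde\bW=\bW$, we have $\langle\bW,\bP\rangle=\langle\bA^{1/2}\bW\bB^{1/2},\bK^\perp\rangle$. Hence
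\begin{equation}\label{eq:cost}
\langle\bD,\bP\rangle\ge\gap(\bW)L(\bP)-\wn{\bW}\|\bK^\perp\|_{S_1}-\delta h_{\max}.
\end{equation}

\smallskip\noindent\textbf{Step 2: The penalty.} Let $\bY$ be the partial isometry in the polar decomposition of $\bK^\perp$. Then $\bK^\star+\bY$ has operator norm one. Pairing it with $\bK$ and using \eqref{eq:sandwich} and \eqref{eq:trace} gives
\[
\|\bK\|_{S_p}^p\ge\|\bK\|_{S_1}\ge R-L(\bP)+\|\bK^\perp\|_{S_1}.
\]
Together with \eqref{eq:cost}, this yields
\begin{equation}\label{eq:lower}
F_{p,\tau}(\bP)\ge\tau R-\delta h_{\max}+\theta\big(6L(\bP)+\|\bK^\perp\|_{S_1}\big).
\end{equation}

\smallskip\noindent\textbf{Step 3: The distance to $\bP^\star$.} Put $\bM=\bA^{-1}\bP\bB^{-1}$ and $\bar M_t=\bM(S_t,T_t)=\Theta_{tt}/w_t^2$. On $S_t\times T_t$,
\[
\bM_{ij}-\frac1{w_t}=\widetilde\bM_{ij}+[\bM(i,T_t)-\bar M_t]+[\bM(S_t,j)-\bar M_t]+\Big[\bar M_t-\frac1{w_t}\Big].
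\]
We sum the absolute values with weights $a_ib_j$. Over all blocks, the first term contributes at most $\|\bK^\perp\|_F$ by Cauchy--Schwarz. Let $o_i=a_i^{-1}\sum_{j\notin T_t}\bP_{ij}\ge0$, with weighted mean $\bar o$ on $S_t$. Since $b(T_t)\bM(i,T_t)=1-o_i$, the first bracket contributes
\[
\sum_{i\in S_t}a_i|o_i-\bar o|\le2\sum_{s\ne t}\Theta_{ts}.
\]
In the same way, the second contributes at most $2\sum_{s\ne t}\Theta_{st}$. The third contributes $|\Theta_{tt}-w_t|\le f_t/2$. The mass outside the diagonal blocks is $\sum_tf_t/2$. As $w_t\le1$,
\begin{equation}\label{eq:l1}
\|\bP-\bP^\star\|_1\le\|\bK^\perp\|_F+3\sum_tf_t\le\|\bK^\perp\|_{S_1}+6L(\bP).
\end{equation}

\smallskip\noindent\textbf{Step 4: A competitor.} Choose a coupling $\Theta^0$ of the cluster masses with $\Theta^0_{tt}=\min\{a(S_t),b(T_t)\}$. Its off-diagonal mass is $\delta$. The coupling $\bP^0_{ij}=\Theta^0_{st}a_ib_j/(a(S_s)b(T_t))$ has rank at most $R$, and $\langle\bD,\bP^0\rangle=\sum_{s\ne t}\Theta^0_{st}h_{st}$. By \eqref{eq:sandwich}, $\min F_{p,\tau}\le\tau R+\delta h_{\max}$. Combining this with \eqref{eq:lower} and \eqref{eq:l1} proves \eqref{eq:stable}. A minimizer exists by lower semicontinuity, and when $\delta=0$ it must equal $\bP^\star$.

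\smallskip\noindent\textbf{Step 5: The converse.} The subgradients of the nuclear norm at $\bK^\star$ are the matrices $\bK^\star+\bY$ with $\bY=\bPi\bY\bPi'$ and $\|\bY\|_{S_\infty}\le1$ \citep{watson}. Suppose that $\bP^\star$ minimizes the convex function $F_{1,\tau}$. By first-order optimality \citep[cf.][Proposition 1]{maunu}, for one such $\bY$ it solves the linear transport problem with cost
\[
\bD+\tau\bA^{-1/2}(\bK^\star+\bY)\bB^{-1/2}.
\]
Put $\bW=\tau\bA^{-1/2}\bY\bB^{-1/2}$, so that $\widetilde\bW=\bW$ and $\wn{\bW}\le\tau$. Linear programming duality gives potentials $\phi_i,\phi'_j$ whose sum is at most this cost, with equality on the support of $\bP^\star$. On $S_t\times T_t$, this says
\[
\widetilde\bC_{ij}+\bW_{ij}+\tau/w_t=\phi_i+\phi'_j .
\]
Centering shows that $\bW=-\widetilde\bC$ there, so $\bW$ is a certificate. It follows that $\phi$ equals a constant $z_t$ on $S_t$, and that $\phi'=\tau/w_t-z_t$ on $T_t$. The other blocks give $e^{\bW}_{st}\ge z_s-z_t+\tau/w_t$. Summing around cycles yields $\gap(\bW)\ge\tau$.
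\end{proof}

\subsection{Proof of Theorem \ref{thm:window}}

\begin{proof}
\textbf{Step 1: Bounds for all certificates.} Every certificate $\bW$ agrees with $\bW^0$ on the diagonal blocks. The operator norm of a matrix is at least that of any submatrix, and $\bW^0$ is block diagonal, so $\wn{\bW}\ge\tau_-$. By \eqref{eq:D}, the row and column averages of $\bD+\bW$ on $S_s\times T_t$ are $h_{st}-\alpha_i^{st}$ and $h_{st}-\beta_j^{st}$. Thus $e^{\bW}_{st}\le h_{st}-r_{st}$, and $\gap(\bW)\le\tau_+$. The converse in Proposition \ref{prop:cert} now gives (a).

\smallskip\noindent\textbf{Step 2: The extremal certificates.} Both $\bW^0$ and $\bW^1$ are certificates, the latter because $\alpha^{st}$ and $\beta^{st}$ have mean zero. If $r_{st}>0$, then on $S_s\times T_t$,
\[
(\bD+\bW^1)_{ij}=h_{st}-r_{st}+\frac{(r_{st}-\alpha_i^{st})(r_{st}-\beta_j^{st})}{r_{st}}\ge h_{st}-r_{st}.
\]
If $r_{st}=0$, then $\alpha^{st}$ and $\beta^{st}$ vanish, and the same lower bound holds. Hence $\gap(\bW^1)=\tau_+$, and Proposition \ref{prop:cert} gives recovery on $I_0\cup I_1$.

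\smallskip\noindent\textbf{Step 3: Interpolation.} For fixed $p$ and $\bP\ne\bP^\star$, the difference $F_{p,\tau}(\bP)-F_{p,\tau}(\bP^\star)$ is affine in $\tau$. It is positive on $I_0\cup I_1$, so it is positive on the convex hull and nonnegative on the closure of the hull. This proves (b). If both intervals are nonempty, Step 1 shows that their convex hull is $(\tau_-,\tau_+)$, which proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:p}}

\begin{proof}
The constants in $O(\cdot)$ may depend on the instance, on $p$ and on $\tau$.

\smallskip\noindent\textbf{Step 1: Perturbing inside the blocks.} For small $\eta>0$, the matrix $\bP^\star+\eta\bA\bW^0\bB$ is a coupling. Its reduced cost is $-\eta\sum_{ij}a_ib_j(\bW^0_{ij})^2$. The row and column spaces of $\bA^{1/2}\bW^0\bB^{1/2}$ are orthogonal to those of $\bK^\star$, so its penalty is $\tau R+O(\eta^p)$. If $p>1$ and $\bW^0\ne0$, the objective decreases. This proves (a).

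\smallskip\noindent\textbf{Step 2: Perturbing along a cycle.} We use the factorization of \citet{scetbon}. Let $\bQ\in\R^{m\times R}$ and $\bQ'\in\R^{n\times R}$ have columns $\bq_t=\bA\bone_{S_t}$ and $\bq'_t=\bB\bone_{T_t}$. Take a cycle $\cC$ attaining $\tau_+$, and make one move for each of its edges $(s,t)$:
\begin{itemize}
\item if $r_{st}=\alpha_i^{st}$ for some $i\in S_s$, move mass $\eta$ from $\bQ_{is}$ to $\bQ_{it}$;
\item otherwise, choose $j\in T_t$ with $r_{st}=\beta_j^{st}$, and move mass $\eta$ from $\bQ'_{jt}$ to $\bQ'_{js}$.
\end{itemize}
Row sums are preserved. Either move adds $\eta(\be_t-\be_s)$ to $\bQ^\top\bone-\bQ'^\top\bone$, where $\be_t$ are the standard basis vectors, and these changes cancel around $\cC$. The modified factors therefore have the same column sums $\bomega$. For small $\eta$, the matrix $\bP^\eta=\bQ\diag(\bomega)^{-1}\bQ'^\top$ is a coupling of nonnegative rank at most $R$, and $\bP^\eta=\bP^\star+O(\eta)$.

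Its reduced cost is $\sum_t\bq_t^\top\bD\bq'_t/\omega_t$, and each numerator vanishes at $\eta=0$. In the derivative at $\eta=0$, a move of the first kind contributes $\bD(i,T_t)-\bD(i,T_s)=h_{st}-r_{st}$. A move of the second kind contributes $\bD(S_s,j)-\bD(S_t,j)=h_{st}-r_{st}$. To first order, each move also places mass $\eta$ on $S_s\times T_t$ and none on any other off-diagonal block. With $N=\sum_{(s,t)\in\cC}1/w_s$, we obtain
\[
\langle\bD,\bP^\eta\rangle=\eta N\tau_++O(\eta^2),\qquad L(\bP^\eta)=\eta N+O(\eta^2).
\]
By \eqref{eq:sandwich}, the penalty at $\bP^\eta$ is at most $\tau R$. This proves (c).

Now let $0<p<1$ and $\bK=\cA(\bP^\eta)$. By \eqref{eq:trace}, $\|\bK\|_F^2=R-2L(\bP^\eta)+\|\bK-\bK^\star\|_F^2$. Applying $x^p\le1+\frac p2(x^2-1)$ to the $R$ largest singular values gives $\|\bK\|_{S_p}^p\le R-p\eta N+O(\eta^2)$. Therefore
\[
F_{p,\tau}(\bP^\eta)-F_{p,\tau}(\bP^\star)\le\eta N(\tau_+-p\tau)+O(\eta^2),
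\]
which proves the second half of (b).

\smallskip\noindent\textbf{Step 3: Local minimality.} Suppose that $0<p\tau<\tau_+$. Let $\bP$ be a coupling for which $\eta=\|\bK-\bK^\star\|_F>0$ is small, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\bK$. The first $R$ are within $\eta$ of one, and the rest are at most $\eta$. Since $\sum_{k\le R}\sigma_k\ge\langle\bK^\star,\bK\rangle=R-L(\bP)$, Taylor expansion gives
\[
\sum_{k\le R}\sigma_k^p\ge R-pL(\bP)-O(\eta^2).
\]
A best rank-$R$ approximation $\bK_R$ of $\bK$ is within $2\eta$ of $\bK^\star$. Write it in orthonormal bases extending $(\bu_t)$ and $(\bv_t)$. Its leading $R\times R$ block is $\bI+O(\eta)$, and its off-diagonal blocks are $O(\eta)$. Its Schur complement vanishes because its rank is $R$, so $\bPi\bK_R\bPi'=O(\eta^2)$. Hence
\[
\sum_{k>R}\sigma_k=\|\bK-\bK_R\|_{S_1}\ge\|\bK^\perp\|_{S_1}-O(\eta^2).
\]
For small $\eta$, we have $\tau\sigma_k^p\ge(\wn{\bW^1}+1)\sigma_k$ for all $k>R$. Applying \eqref{eq:cost} to $\bW^1$ yields
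\[
F_{p,\tau}(\bP)-F_{p,\tau}(\bP^\star)\ge(\tau_+-p\tau)L(\bP)+\|\bK^\perp\|_{S_1}-O(\eta^2).
\]
By \eqref{eq:l1} and equivalence of norms, the first two terms together are at least a positive multiple of $\eta$. This completes (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:balls}}\label{app:balls}

\begin{proof}
\textbf{Step 1: Recovery.} Each cluster covariance has trace at most $\rho^2$, so \eqref{eq:tauminus} gives $\tau_-\le2\rho^2w_{\max}$. For $(i,j)\in S_t\times T_t$, write $\bx_i=\bc_t+\bu$, $\by_j=\bd_t+\bv$ and $\be=\bc_t-\bd_t$. By \eqref{eq:quad},
\[
\varphi_i+\psi_j=\bC_{ij}-\widetilde\bC_{ij}
=\|\be\|^2+2\langle\be,\bu-\bv\rangle+\|\bu\|^2+\|\bv\|^2\le(\gamma+2\rho)^2-2\rho^2 .
\]
For $s\ne t$,
\[
e^{\bW^0}_{st}\ge(\Gamma-2\rho)^2-\max_{S_s}\varphi-\max_{T_t}\psi .
\]
Each label on a cycle occurs once as a source and once as a target. A cycle of length $k$ therefore has sum at least $k(\Delta+2\rho^2)$. Thus $\gap(\bW^0)\ge(\Delta+2\rho^2)w_{\min}$, and Theorem \ref{thm:window}(b) proves (a).

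\smallskip\noindent\textbf{Step 2: Optimality of the constant.} Let $\mu=\nu$ be uniform on the vertices of a regular $2R$-gon with side $2\rho$. Let $S_t=T_t$ run through the endpoint pairs of every second edge. The centroids form a regular $R$-gon, with $\gamma=0$ and $\Gamma=4\rho\cos^2(\pi/(2R))$, which tends to $4\rho$ as $R\to\infty$. Rotation by $\pi/R$ maps $\bP^\star$ to a different coupling with the same cost and the same singular values. This proves (b).

\smallskip\noindent\textbf{Step 3: The exact interval.} By \eqref{eq:quad}, $|\widetilde\bC_{ij}|\le2\rho^2$ and $|\alpha_i^{st}|,|\beta_j^{st}|\le2\rho\ell$. Since $w_t\le1$, \eqref{eq:D} gives
\[
\gap(\bW^0)\ge\cyc(h)-4\rho\ell-2\rho^2.
\]
Averaging $(r_{st}-\alpha_i^{st})(\alpha_i^{st}+2\rho\ell)\ge0$ shows that $\alpha^{st}$ has mean square at most $2\rho\ell\,r_{st}$, and the same holds for $\beta^{st}$. The mean square of $\bZ$ on each block is then at most $(2\rho\ell)^2$. By \eqref{eq:norms}, $\wn{\bW^1}\le2\rho\ell+2\rho^2$. Under the hypothesis of (c), we conclude that
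\[
\tau_-\le\wn{\bW^1}<\gap(\bW^0)\le\tau_+,
\]
so both intervals are nonempty.
\end{proof}

\paragraph{Arbitrary centers:} We prove the two claims of Section \ref{subsec:discussion}. If the centers are not the centroids, the vectors $\bu,\bv$ in Step 1 have cluster means $\bar\bu,\bar\bv$ of norm at most $\rho$. The bound on $\tau_-$ is unchanged, while
\begin{align*}
\bC_{ij}-\widetilde\bC_{ij}&=\|\be\|^2+2\langle\be,\bu-\bv\rangle+\|\bu-\bar\bv\|^2+\|\bv-\bar\bu\|^2-\|\bar\bu-\bar\bv\|^2\\
&\le(\gamma+2\rho)^2+4\rho^2.
\end{align*}
This gives (a) with $\Delta-4\rho^2$. If $\Gamma>\gamma+(2+\sqrt{10})\rho$, then $\Delta>6\rho^2$, so the range is nonempty for equal masses.

For the lower bound, take $\mu=\nu$ uniform on the line, $\rho=1$, centers $0,\Gamma,2\Gamma$, and $g$ even. The first cluster has $g-1$ points at $-1$ and one at $1$. The second has $g$ points at $\Gamma-1$. The third has $g/2$ points at each of $2\Gamma\pm1$. Then $\tau_-=2/3$, while the cycle through the first two clusters gives $\tau_+\le(\Gamma^2-4\Gamma)/3+O(1/g)$. For $4<\Gamma<2+\sqrt6$ and large $g$, we have $\tau_+<\tau_-$, and Theorem \ref{thm:window}(a) excludes every $\tau$.

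\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
Put $\zeta=\sqrt{2\log g}$, and write w.h.p.\ for ``with probability tending to one.'' The covariance bounds imply
\begin{equation}\label{eq:vlower}
\begin{aligned}
v_{st}^2&\ge\frac{4\sigma^2}\kappa\max\big\{\E\|\bar\bx_s-\bar\bx_t\|^2,\ \E\|\bar\by_s-\bar\by_t\|^2\big\}\\
&\ge\frac{4\sigma^2}\kappa\Big(\ell_{st}^2+\frac{2\sigma^2d}{\kappa^2g}\Big),
\qquad \ell_{st}:=\max\{\|\bc_s-\bc_t\|,\|\bd_s-\bd_t\|\}.
\end{aligned}
\end{equation}

\smallskip\noindent\textbf{Step 1: The centroids.} By \eqref{eq:quad}, $h\simeq H+\xi$, where
\[
\xi_{st}=2\langle\bar\bx_s-\bc_s,\bar\by_s-\bar\by_t\rangle+2\langle\bc_t-\bc_s,\bar\by_t-\bd_t\rangle .
\]
Here we have discarded $z_s-z_t$ with $z_s=2\langle\bc_s,\bar\by_s-\bd_s\rangle$. By independence, each of the two terms in $\xi_{st}$ has second moment at most $v_{st}^2/g$. Chebyshev's inequality gives $|\xi_{st}|\le v_{st}$ for all pairs with probability at least $1-4R^2/g$.

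Let $N_{st}=2\|\bSigma_s^{1/2}(\bar\by_s-\bar\by_t)\|$, $N'_{st}=2\|(\bSigma'_t)^{1/2}(\bar\bx_s-\bar\bx_t)\|$ and $\hat v_{st}=\max\{N_{st},N'_{st}\}$. Each $N\in\{N_{st},N'_{st}\}$ is a Lipschitz function of a standard Gaussian vector, with constant $2\sigma^2\sqrt{2/g}$. By the Gaussian Poincar\'e inequality, $\operatorname{Var}N\le8\sigma^4/g$. Hence $\E(N-\sqrt{\E N^2})^2\le2\operatorname{Var}N\le16\sigma^4/g$, and w.h.p.
\begin{equation}\label{eq:vhat}
\max_{s\ne t}|\hat v_{st}-v_{st}|\le\sigma^2g^{-1/4}.
\end{equation}

\smallskip\noindent\textbf{Step 2: The extreme points.} The source residuals $(\bx_i-\bar\bx_s)$, the target residuals $(\by_j-\bar\by_t)$ and the centroids are three independent families. Given the centroids, $(\alpha_i^{st})_{i\in S_s}$ thus has the law of $N_{st}(G_i-\bar G)_{i\in S_s}$, where the $G_i$ are independent standard normals with sample mean $\bar G$. The same holds for $\beta^{st}$ with $N'_{st}$.

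Fix $\eta\in(0,1)$. Gaussian tail bounds and Chebyshev's inequality show that $\max_i(G_i-\bar G)$ is within $\eta\zeta$ of $\zeta$, and that the average of $G_i^2$ is at most $4$, except with probability $O(g^{-c})$ for some $c=c(\eta)>0$. By a union bound, w.h.p.\ for all $s\ne t$,
\begin{equation}\label{eq:max}
|r_{st}-\zeta\hat v_{st}|\le\eta\zeta\hat v_{st},\qquad
\frac1{|S_s|}\sum_{i\in S_s}|\alpha_i^{st}|\le2\hat v_{st},\qquad
\frac1{|T_t|}\sum_{j\in T_t}|\beta_j^{st}|\le2\hat v_{st}.
\end{equation}
We take $\eta=\varepsilon/2$.

\smallskip\noindent\textbf{Step 3: The converse.} Suppose first that $v_{\min}\ge\sigma^2$. Steps 1 and 2 then give $\xi_{st}-r_{st}<-(1-\varepsilon)\zeta v_{st}$ for all pairs w.h.p. Hence $\tau_+<\Lambda(1-\varepsilon)$.

Otherwise, fix a pair with $v_{st}<\sigma^2$. By \eqref{eq:vlower}, $\E\|\bar\bx_s-\bar\bx_t\|^2\le\kappa\sigma^2/4$, so $2\|\bar\bx_s-\bar\bx_t\|<\sigma\zeta/\sqrt\kappa$ w.h.p. Since $\bar\by_s\ne\bar\by_t$ almost surely, \eqref{eq:max} gives
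\[
h_{st}+h_{ts}=2\langle\bar\bx_s-\bar\bx_t,\bar\by_s-\bar\by_t\rangle
<\frac{\sigma\zeta}{\sqrt\kappa}\|\bar\by_s-\bar\by_t\|\le\frac\zeta2N_{st}\le r_{st}+r_{ts}.
\]
Thus $\tau_+<0$. In both cases, $\tau_+<\max\{0,\Lambda(1-\varepsilon)\}$. If $\SNR\le(1-\varepsilon)\zeta$, then $\Lambda(1-\varepsilon)\le0$. Part (b) now follows from Theorems \ref{thm:window}(a) and \ref{thm:p}(c).

\smallskip\noindent\textbf{Step 4: The length of the interval.} Assume from now on the hypotheses of (a). For a cycle of length two, \eqref{eq:vlower} gives
\[
2\ell_{st}^2\ge H_{st}+H_{ts}\ge\zeta(v_{st}+v_{ts})>4\sigma\zeta\ell_{st}/\sqrt\kappa .
\]
So $\ell_{st}>2\sigma\zeta/\sqrt\kappa$. Using \eqref{eq:vlower} again, $v_{\min}\ge c_\kappa\sigma^2(\zeta+\sqrt{d/g})$ for a constant $c_\kappa>0$. In particular, \eqref{eq:vhat} gives $\hat v_{st}/v_{st}\to1$ uniformly.

Since $w_t\ge1/(\kappa R)$, the hypothesis on $\SNR$ gives $\Lambda(1+\varepsilon)\ge\varepsilon\zeta v_{\min}/(\kappa R)$. With $n\ge Rg$, $v_{\max}\le g^{1/5}v_{\min}$ and $R=o(\zeta^2)$, we obtain
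\[
\frac{\tau_0}{\Lambda(1+\varepsilon)}=O\Big(\frac R{\zeta^2}+\frac{\sqrt R}\zeta+\frac{R\,g^{-1/45}}\zeta\Big)\to0 .
\]

\smallskip\noindent\textbf{Step 5: A truncated certificate.} Put $m_{st}=(1+\varepsilon/2)\zeta\hat v_{st}$. Let
\[
\bE_{ij}=(\alpha_i^{st}+\beta_j^{st}-m_{st})_+\quad\text{on }S_s\times T_t,\ s\ne t,
\]
and let $\bE$ vanish on the diagonal blocks. Then $\bW=\widetilde\bE-\widetilde\bC$ is a certificate. On the event \eqref{eq:max}, $r_{st}\le m_{st}$, so $\bE_{ij}\le\min\{|\alpha_i^{st}|,|\beta_j^{st}|\}$. Every row and column average of $\bE$ on the block is thus at most $2\hat v_{st}$, and $\widetilde\bE_{ij}\ge\bE_{ij}-4\hat v_{st}$. By \eqref{eq:D},
\[
e^{\bW}_{st}\ge h_{st}-m_{st}-4\hat v_{st}.
\]
For large $g$, we have $|\xi_{st}|+m_{st}+4\hat v_{st}<(1+\varepsilon)\zeta v_{st}$. Therefore $\gap(\bW)>\Lambda(1+\varepsilon)$ w.h.p.

\smallskip\noindent\textbf{Step 6: The norm of the certificate.} For $X\sim\cN(0,V)$ and $x\ge0$, shifting the Gaussian integral gives $\E(X-x)_+^2\le\frac V2e^{-x^2/(2V)}$. Given the centroids, $\alpha_i^{st}+\beta_j^{st}$ is a centered Gaussian of variance at most $2\hat v_{st}^2$. The conditional mean of $\bE_{ij}^2$ is therefore at most $\hat v_{st}^2g^{-1/2}$. By \eqref{eq:norms} and Markov's inequality, $\wn{\widetilde\bE}\le g^{-2/9}v_{\max}$ w.h.p.

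Let $\bX_0,\bY_0\in\R^{d\times n}$ have columns $\bx_i-\E\bx_i$ and $\by_j-\E\by_j$. By \eqref{eq:quad}, $\widetilde\bC$ is the block centering of $-2\bX_0^\top\bY_0$, so $\wn{\widetilde\bC}\le\frac2n\|\bX_0^\top\bY_0\|_{S_\infty}$. For fixed unit vectors $\bu,\bv\in\R^n$, the vectors $\bX_0\bu$ and $\bY_0\bv$ are independent centered Gaussians with covariances at most $\sigma^2\bI$. With $\vartheta=\frac12\min\{1,\sqrt{n/d}\}$, integrating one and then the other gives
\[
\E\exp\big(\vartheta\langle\bX_0\bu,\bY_0\bv\rangle/\sigma^2\big)\le(1-\vartheta^2)^{-d/2}\le e^{\vartheta^2d}\le e^{n/4}.
\]
The inner product thus exceeds $6\sigma^2n/\vartheta$ with probability at most $e^{-23n/4}$. The unit sphere has a $1/4$-net of size at most $9^n$, and the operator norm is at most twice the maximum of the bilinear form over pairs from this net \citep[Sections 4.2 and 4.4]{vershynin}. Since $81^ne^{-23n/4}\to0$, w.h.p.
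\[
\wn{\widetilde\bC}\le24\sigma^2/\vartheta=48\sigma^2\max\{1,\sqrt{d/n}\}.
\]
Hence $\wn{\bW}<\tau_0$ w.h.p. Together with Step 5 and Proposition \ref{prop:cert}, this proves (a).
\end{proof}

\end{document}
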